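# Detailed Balance UMDA Solves One-Max in Polynomial Time Only for Nearly Linear Population Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Detailed balance UMDA passes each update of its probability model through a Metropolis–Hastings test. It was proposed as a way to avoid scaling the population size $N$ to the problem. This paper asks what the test does to the run time on the one-max problem of length $L$. We study the published algorithm, which selects strings of at least mean fitness and tests each site separately. It finds the optimum in polynomially many evaluations only if $N=\Omega(L/\sqrt{\log L})$ and $N=O(L\log^{3/2}L)$. Conversely, it does so with probability $1-o(1)$ whenever $N/L$ and $L/N$ are both $O(\sqrt{\log L})$. This fixes the lower end of the usable range up to a constant factor, and the upper end up to a factor $\log L$. As a consequence, there are two one-max problems which simple UMDA solves in polynomial time with a common population size, but on one of which detailed balance UMDA needs $\exp(\Omega(L^{1/4}))$ evaluations, whatever $N$ is.

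**Keywords**

Estimation of distribution algorithms, detailed balance, genetic drift, population sizing, run time analysis, counting-ones problem.

## 1 Introduction

An estimation of distribution algorithm (EDA) repeatedly fits a probability model to selected samples from its previous model. Sampling errors accumulate in this loop, and they can fix a variable at the wrong value. Shapiro (2005) showed that the population size needed to prevent this drift in UMDA, a simple EDA, depends strongly on the problem. He proposed a remedy with no parameters: reject some of the updates, using the Metropolis–Hastings rule for the sampling process on a flat landscape. The resulting algorithm cannot fixate, so it eventually finds the optimum for any population size.

The rule is calibrated on a landscape which carries no information, however, and it cannot tell a step caused by selection from one caused by chance. It is therefore natural to ask how much of the progress due to selection it throws away, and whether a large population makes the loss harmless, as it does for drift.

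The goal of this paper is to answer this for the one-max problem. We find that the test obstructs the search in two ways. In a small population it acts like a mutation which is too strong for selection to overcome. In a large population it rejects almost every useful step, and the model freezes. The range between these effects has only polylogarithmic width, and we prove that the algorithm does run in polynomial time in a range around $N=L$. Thus the test turns a lower bound on the population size into a two-sided requirement.

## 2 Notation and Previous Work

Strings are binary vectors of length $L$, and the fitness of a string is its number of ones. The population size $N$ is even. It is convenient to count zeros: the model puts a zero at site $i$ with probability $q_i=n_i/N$, independently of the other sites. We write
$$k=\sum_i q_i,\qquad \nu=N/L .$$
A sampled string has $k$ zeros on average, and is optimal with probability at most $e^{-k}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants which may change from line to line, while numbered constants keep their values.

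Detailed balance was first imposed on PBIL (Shapiro, 2003a,b; Correa and Shapiro, 2004). Shapiro (2005) carried it over to UMDA. In his one-max simulations it found the optimum at every population size tried, although it became slow for small ones. Branke et al. (2007) studied other ways of countering the loss of diversity.

The rigorous theory developed since then mostly concerns UMDA with selection of a fixed number of best strings, and with probabilities confined to $[1/L,1-1/L]$. For a constant selected fraction, Witt (2019) proved a one-max run time of $O(NL)$ once $N\ge C\log L$. He also proved a bound of $O(N\sqrt L)$ once $N\ge C\sqrt L\log L$, where the confinement is no longer needed. See Dang et al. (2019) for related upper bounds, Krejca and Witt (2020) for lower bounds, and Doerr and Zheng (2020) for sharp bounds on drift. In these upper bounds, enlarging the population only raises the cost in proportion. We know of no earlier run time bound for detailed balance UMDA on one-max.

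## 3 Detailed Balance and the Size of a Step

### 3.1 The algorithm

The probability that binomial sampling turns a count $n$ into a count $m$ is
$$T(m|n)=\binom Nm\Big(\frac nN\Big)^m\Big(1-\frac nN\Big)^{N-m}.$$
The Metropolis–Hastings ratio is $R(n,m)=T(n|m)/T(m|n)$. The following is Algorithm 2 of Shapiro (2005), in our notation.

**Algorithm 1** Detailed balance UMDA

Set $n_i\leftarrow N/2$ for all $i$. Then repeat:

1. Sample $N$ strings from the model and evaluate them.
2. Let $S$ consist of those whose fitness is at least the mean of the sample.
3. Draw $N$ strings uniformly from $S$, with replacement. Let $m_i$ be the number of these with a zero at site $i$.
4. For each $i$, draw an independent uniform $U_i\in(0,1)$, and set $n_i\leftarrow m_i$ if $U_i\le R(n_i,m_i)$.

*Simple UMDA* is the same algorithm with every proposal $m_i$ accepted. We write $d_i=n_i-m_i$ for the proposed decrease, and use primes for values in the next generation. Since $R(n,0)=R(n,N)=0$, Algorithm 1 always has $1\le n_i\le N-1$.

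### 3.2 What the test rejects

**Lemma 1** *Let $1\le m,n\le N-1$ and $d=n-m$.*

*(a) If $m<n\le N/2$, then $R(n,m)<1<R(m,n)$.*

*(b) If $m<n\le 0.45N$, then $R(n,m)\le\exp(-d^3/(60n^2))$.*

*(c) If $n\le 3N/4$ and $|d|\le n/10$, then $|\log R(n,m)|\le C(|d|^3/n^2+|d|/n)$.*

The proof is in appendix A. Part (a) is the asymmetry which Shapiro (2005, appendix B) derived approximately for large $N$. Parts (b) and (c) are the source of everything that follows. A step of the size produced by chance, $d\approx\sqrt n$, is rarely rejected when $n$ is large. A step which is a fixed fraction of $n$ is accepted with probability exponentially small in $n$. Cubic laws of this kind are familiar from Langevin samplers (Roberts and Rosenthal, 1998).

## 4 Case Study: One-Max

### 4.1 One generation

Call a model *admissible* if $k\ge k_0$ and every $q_i\le 3/4$, where $k_0$ is a large absolute constant. Let $Y_\mu$ be the number of zeros in the $\mu$th sampled string. Conditioning on $Y=(Y_1,\dots,Y_N)$ fixes the selected set but leaves the strings independent, which makes the proposals tractable.

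**Lemma 2** *Suppose that the model is admissible and $N$ exceeds a suitable constant. With probability at least $1-Ce^{-cN}$, the vector $Y$ is* typical, *in a sense defined in appendix A. Conditionally on a typical $Y$, there is a number $s\in[c/\sqrt k,C/\sqrt k]$, common to all sites, such that:*

*(a) $\mathbb E d_i=n_i[(1-q_i)s+O(1/k)]$;*

*(b) $\mathbb E e^{\lambda(d_i-\mathbb Ed_i)}\le e^{C\lambda^2n_i}$ for $|\lambda|\le1$, and $\operatorname{Var}d_i\ge cn_i$;*

*(c) the strings in $S$ have at most $2k$ zeros each, and $k-\Theta(\sqrt k)$ zeros on average.*

### 4.2 Small and large populations

Here is the idea behind the lower bounds. Selection proposes to remove about $N\sqrt k$ zeros in each generation. At a typical site, chance produces a decrease of about $\sqrt n$, which is rejected with probability about $1/\sqrt n$. So the test restores about $L$ zeros in each generation. The two effects balance at $k\approx(L/N)^2$, and the optimum is then sampled with probability exponentially small in $k$.

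In a large population the obstacle is different. A typical count is $n\approx\nu k$, and selection proposes $d\approx n/\sqrt k$. By lemma 1 this is accepted with probability about $\exp(-c\nu/\sqrt k)$. The algorithm can wait for such a step, or wait about $e^k$ evaluations to sample the optimum. Both waits are long when $k\approx\nu^{2/3}$.

**Theorem 1** *Put*
$$B=\begin{cases}\min\{(L/N)^2,\;L^{1/4}\}&\text{if }N\le L,\\[2pt] \min\{(N/L)^{2/3},\;L\}&\text{if }N> L.\end{cases}$$
*The probability that Algorithm 1 samples the optimum of one-max within $V$ evaluations is at most $CVe^{-cB}$.*

Thus a constant probability of success in polynomial time requires $N=\Omega(L/\sqrt{\log L})$ and $N=O(L\log^{3/2}L)$. The proof is in appendix B.

For $N>L$ the proof uses only that the sites are tested independently, with acceptance probability at most $\min\{1,R\}$. Every acceptance rule which makes $T$ symmetric obeys this bound. No other such rule can therefore remove the freezing.

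### 4.3 Populations of nearly linear size

**Theorem 2** *Fix $D>0$, and suppose that $\omega=N/L+L/N$ is at most $D\sqrt{\log L}$. With probability $1-o(1)$ as $L\to\infty$, Algorithm 1 samples the optimum of one-max within*
$$C\sqrt L+\exp\!\big(C_D(\omega\log^2L)^{2/5}\big)$$
*generations, where $C_D$ depends only on $D$.*

This is polynomial in $L$. If $\omega=o(\sqrt{\log L})$, it amounts to $O(N\sqrt L)$ evaluations. Together, the two theorems show that among population sizes $N\le L$, the run time is polynomial exactly when $N=\Omega(L/\sqrt{\log L})$.

The difficulty is that a site which falls behind the others has more of its steps rejected, and so falls further behind. The proof, in appendix C, first shows that all sites move together until the counts are polylogarithmic. It then uses a potential which weights a lagging site heavily enough to make up for its low acceptance rate.

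### 4.4 Comparison with simple UMDA

The next statement is known in substance (Witt, 2019). We verify it in appendix C for the present selection rule, so that the comparison involves only the test.

**Proposition 1** *If $N\ge C\sqrt L\log L$, simple UMDA samples the optimum of one-max within $\sqrt L\log L$ generations with probability $1-o(1)$.*

Now consider two problems on strings of length $L$. One is one-max. The other counts only the ones among the first $L'=\lfloor\sqrt L\rfloor$ sites.

**Corollary 1** *With $N=L$, simple UMDA solves each of these problems in $O(L^{3/2}\log L)$ evaluations with probability $1-o(1)$. For every choice of $N$, Algorithm 1 needs at least $\exp(cL^{1/4})$ evaluations on one of them, with probability $1-o(1)$.*

**Proof:** In the second problem the first $L'$ sites evolve exactly as they do on one-max of length $L'$. The first claim is then proposition 1. For the second, apply theorem 1 with length $L$ if $N\le L^{7/8}$, and with length $L'$ otherwise. In either case $B\ge L^{1/4}$. □

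## 5 Conclusions and Future Work

Detailed balance prevents fixation, but on one-max it makes the choice of population size more delicate. Simple UMDA takes polynomial time for every polynomial $N\ge C\sqrt L\log L$. With the test, $N$ must match the number of relevant sites to within a polylogarithmic factor, and that number will not usually be known in advance.

We have not determined the upper end of the range exactly. It lies between $L\log^{1/2}L$ and $L\log^{3/2}L$, up to constants. Theorem 1 does not exploit the tendency of slow sites to fall further behind, so its exponent $2/3$ may not be the best possible. We have also not treated a single test applied to the whole model, or models with dependencies between the variables.

## A Estimates for one generation

We use the inequalities of Chernoff, Hoeffding, Bernstein, Berry–Esseen and Paley–Zygmund in their usual forms, together with two further results.

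- A sum of independent Bernoulli variables has a log-concave distribution, and each of its modes is within $1$ of its mean (Darroch, 1964).
- Suppose that changing the $j$th of several independent arguments changes a function by at most $a_j$. Then the function falls $x$ below its mean with probability at most $\exp(-2x^2/\sum_j a_j^2)$ (McDiarmid, 1989).

### A.1 Proof of lemma 1

Since $R(m,n)=1/R(n,m)$, it is enough to compute $R$ for $m<n$. Put $p=m/N$ and $q=n/N$. We have $T(m|n)=T(m|m)e^{-N\,\mathrm{KL}(p\|q)}$, where KL is the relative entropy of two Bernoulli distributions. Also
$$\mathrm{KL}(q\|p)-\mathrm{KL}(p\|q)=\int_p^q\frac{p+q-2x}{x(1-x)}\,dx,\qquad \frac{T(j+1|j+1)}{T(j|j)}=\frac{e_j}{e_{N-1-j}},$$
with $e_j=(1+1/j)^j$. Integration by parts gives
$$-\log R(n,m)=N\int_p^q\frac{(x-p)(q-x)(1-2x)}{x^2(1-x)^2}\,dx+\sum_{j=m}^{n-1}\log\frac{e_{N-1-j}}{e_j}.$$

The sequence $e_j$ increases, so both terms are positive when $n\le N/2$. This is (a). For (b), use $(1-2x)/(x^2(1-x)^2)\ge 0.1/q^2$ and $\int_p^q(x-p)(q-x)\,dx=(q-p)^3/6$. In the range of (c), for a step in either direction, $x$ is comparable to $n/N$ and $1-x\ge0.175$. The first term is then $O(|d|^3/n^2)$. The second is $O(|d|/n)$, because $1-1/(2j)\le\log e_j\le1$. □

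### A.2 Proof of lemma 2

Let $\sigma^2=\sum_iq_i(1-q_i)$, which lies in $[k/4,k]$. Call $Y$ *typical* if the following hold.

1. Its mean is within $\sigma/100$ of $k$.
2. At least $0.4N$ entries are at most $k-\sigma/100$, and at least $0.1N$ are at most $k-\sigma$.
3. $\sum_\mu(k-Y_\mu)_+^2\le 8Nk$.

Each condition fails with probability at most $Ce^{-cN}$. For the first this is Bernstein's inequality. For the second it follows from the Berry–Esseen and Hoeffding inequalities, since $k_0$ is large. For the third, the bound $\mathbb P(Y_\mu\le k-x)\le e^{-x^2/2k}$ gives $\mathbb E\exp((k-Y_\mu)_+^2/4k)\le2$, and Markov's inequality applies to the product over $\mu$.

For typical $Y$ we have $|S|\ge0.4N$, and $Y_\mu\le k+\sigma/100$ on $S$. The average of $k-Y_\mu$ over $S$ is at least $0.09\sigma$, and the average of its square is at most $Ck$. This proves (c). Define $s$ to be the average of $(k-Y_\mu)/\sigma^2$ over $S$.

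Let $\pi_i(y)$ be the probability that a string with $y$ zeros has a zero at site $i$. We claim that, for $y\le k+\sigma/100$,
$$\pi_i(y)=q_i+q_i(1-q_i)\frac{y-k}{\sigma^2}+O\Big(\frac{q_i}k\Big[1+\frac{(y-k)^2}k\Big]\Big).\tag{1}$$
Expansions of this type go back to Hájek (1964). To prove this one, put
$$q_j(u)=\frac{q_je^u}{1-q_j+q_je^u},\qquad h(u)=\sum_jq_j(u).$$
Let $P$ be the distribution of the number of zeros outside site $i$. For $y\ge1$, Bayes' rule gives $\pi_i(y)=q_i(u)$, where $e^u=P(y-1)/P(y)$. If every $q_j$ is replaced by $q_j(u)$, then $y-1$ and $y$ become equally likely values of that number, so both are modes. By Darroch's theorem its mean is in $[y-1,y]$. Hence $|h(u)-y|\le1$.

Now $h(0)=k$, and $h'(u)/\sigma^2$ lies between $e^{-|u|}$ and $e^{|u|}$. If $|y-k|+1\le\sigma^2/2$, it follows that $|u|\le\log2$ and $h(u)-k=\sigma^2(u+O(u^2))$. Substituting in $q_i(u)=q_i+q_i(1-q_i)u+O(q_iu^2)$ gives (1). Otherwise $y\le k-ck$. Then $0\le\pi_i(y)\le q_i$, and (1) holds because its error term is of order $q_i$. Averaging (1) over $S$ proves (a). In particular $n_i/2\le\mathbb Em_i\le n_i$.

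Given $Y$, the number $J$ of strings in $S$ with a zero at site $i$ is a sum of independent Bernoulli variables. Given $J$, the count $m_i$ is binomial with parameters $N$ and $J/|S|$. With $r=N/|S|\le2.5$ and $|\lambda|\le1$,
$$\mathbb Ee^{\lambda m_i}\le\mathbb Ee^{r(e^\lambda-1)J}\le\exp\big[(e^{r(e^\lambda-1)}-1)\,\mathbb EJ\big]\le\exp(\lambda\,\mathbb Em_i+C\lambda^2n_i).$$
Finally, with $p=\mathbb Em_i/N$, we have $\operatorname{Var}m_i\ge\mathbb E\operatorname{Var}(m_i|J)\ge Np(1-p-1/|S|)\ge cn_i$. □

### A.3 Consequences

In (2)–(6) and in lemmas 3 and 5, the model is admissible and we condition on a typical $Y$. We drop the index of the site.

By lemma 2(a), $cn/\sqrt k\le\mathbb Ed\le Cn/\sqrt k\le n/20$. Exponential Markov inequalities and lemma 2(b) give
$$\begin{gathered}\mathbb P\big(d\notin[cn/\sqrt k,\,Cn/\sqrt k]\big)\le2e^{-cn/k},\qquad \mathbb P(|d|>n/10)\le2e^{-cn},\\ \mathbb P(m>N/2)\le e^{-cN}\quad\text{if }q\le1/4.\end{gathered}\tag{2}$$
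They also give, for a small constant $c_1\le1$,
$$\mathbb Ee^{-\lambda d}\le e^{-c\lambda n/\sqrt k}\qquad\text{for }0<\lambda\le c_1/\sqrt k.\tag{3}$$
Taking $\lambda=\pm1/\sqrt n$ in lemma 2(b) shows that
$$W=|d-\mathbb Ed|/\sqrt n\quad\text{satisfies}\quad\mathbb Ee^W\le C.\tag{4}$$

By lemma 1(c), a proposal is rejected with probability at most $C(|d|^3/n^2+|d|/n)$. This bound is trivially true for $|d|>n/10$ as well. With (4) it gives
$$\mathbb E\big[|d|\,;\text{ rejected}\big]\le C(1+n^2/k^2).\tag{5}$$

Lastly, $\mathbb EW^2\ge c$ and $\mathbb EW^4\le C$, so $\mathbb EW\ge c$ by Hölder's inequality. The positive part of $(d-\mathbb Ed)/\sqrt n$ has mean $\mathbb EW/2$, and $\mathbb Ed\ge0$. The Paley–Zygmund inequality therefore gives
$$\mathbb P(d\ge c\sqrt n)\ge c.\tag{6}$$

The next two lemmas use exponential potentials, in the manner of Hajek (1982).

**Lemma 3** *Let $0<\theta\le c_1/\sqrt k$ and $f(n)=e^{\theta n}/\theta$. Then $\mathbb Ef(n')-f(n)\le C$. If also $\theta\ge C_1k^{-3/2}$, then $\mathbb Ef(n')-f(n)\le C-cn/\sqrt k$.*

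**Proof:** Let $C_2\ge1$ be a large constant. Suppose first that $n\le C_2k$. We have
$$e^{\theta(n'-n)}\le e^{-\theta d}+\theta|d|\,\mathbf 1\{\text{rejected}\},$$
and $\theta n/\sqrt k$ is bounded. So (3) and (5) give
$$\mathbb Ef(n')-f(n)\le e^{\theta n}(C-cn/\sqrt k).$$
If the bracket is positive, then $n=O(\sqrt k)$ and $e^{\theta n}=O(1)$. If not, the right side is at most the bracket. Both claims follow.

Now suppose that $n>C_2k$, and put $\lambda=c_1/\sqrt k$. For $x\ge0$ we have $(e^{\theta x}-1)/\theta\le e^{\lambda x}/\lambda$. By (3), increases contribute at most $C\sqrt k\,e^{-cn/k}$ to $e^{-\theta n}(\mathbb Ef(n')-f(n))$.

By (2), with probability at least $1/2$ the proposal has $d\in[cn/\sqrt k,Cn/\sqrt k]$. By lemma 1(c) it is then accepted with probability at least $ce^{-Cn/k^{3/2}}$. Such a step has $(1-e^{-\theta d})/\theta\ge cg$, where $g=\min\{n/\sqrt k,1/\theta\}\ge\sqrt k$. When $C_2$ and $k_0$ are large, these decreases contribute at least twice as much as the increases. Hence
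$$\mathbb Ef(n')-f(n)\le-cg\,e^{\theta n-Cn/k^{3/2}}\le0 .$$
If $\theta\ge2Ck^{-3/2}$, the middle expression is at most $-cge^{\theta n/2}$. This is at most $-cn/(2\sqrt k)$, because $e^{\theta n/2}/\theta\ge n/2$. □

**Lemma 4** *Suppose that all counts are at most $M'$, where $M'<M\le3N/4$. Put $\theta=c_1\sqrt{\nu/M}$. The probability that some count exceeds $M$ within $t$ further generations, all generations until then being typical and having $k\ge k_0$, is at most $L(1+Ct)e^{-\theta(M-M')}$.*

**Proof:** While all counts are at most $M$, we have $k\le M/\nu$. Lemma 3 then gives $\mathbb Ee^{\theta n_i'}\le e^{\theta n_i}+C$. Stop when a count exceeds $M$ or $k<k_0$, and set the potential to zero after an atypical generation. The stopped value of $e^{\theta n_i}$ has mean at most $e^{\theta M'}+Ct$. Apply Markov's inequality and sum over $i$. □

**Lemma 5** *There is a constant $c_2\in(0,1)$ such that $\mathbb P(k'<c_2k)\le e^{-ck}+2Le^{-cN}$.*

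**Proof:** By (2), except with probability $2Le^{-cN}$, all sites with $q_i>0.45$ have $|d_i|\le n_i/10$. Condition on proposals with this property. A proposal with $d_i>n_i/2$ is rejected with probability at least $1-e^{-1/480}$, by lemma 1(b) or because $m_i=0$. So the events $\{n_i'\ge n_i/2\}$ are independent, and each has at least that probability. Apply Chernoff's bound to $\sum_i(q_i/2)\mathbf 1\{n_i'\ge n_i/2\}$, which is at most $k'$. □

## B Proof of theorem 1

We may assume that $B$ exceeds any given constant, since otherwise the claim follows by enlarging $C$. The first $N$ evaluations are uniform samples, so we may also assume that $V\ge N$. It is then enough to prove the bound $CtNe^{-cB}$ for $t$ generations. In each case below, we bound the probability that a generation is the first in which one of the stated properties fails.

### B.1 The case $N\le L$

If $N\le L^{3/4}$, the claim follows from $k\ge L/N\ge L^{1/4}$. So assume that $N>L^{3/4}$. Put $K=\eta B$, where $\eta$ is a small constant. We show that $k\ge K$ for $t$ generations, except with probability $Cte^{-cB}$. This suffices, as each evaluation then succeeds with probability at most $e^{-K}$.

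Use lemma 2, and lemma 4 with $M'=N/2$ and $M=3N/4$. At a cost of $Ct\exp(-cL^{1/4})$ in probability, they let us assume that all generations are admissible and typical as long as $k\ge K$. If $k>K/c_2$, lemma 5 gives $k'\ge K$ except with probability $Ce^{-cB}$.

It remains to consider $K\le k\le K/c_2$. We show that $k'\ge k$, except with probability $C\exp(-cL^{1/4})$. We start from
$$N(k'-k)=-\sum_id_i+\sum_{i\text{ rejected}}d_i.\tag{7}$$

*No increase is rejected.* Here $N/k\ge cL^{1/2}$. By (2), outside an event of the allowed probability, all sites with $q_i\ge1/4$ propose a decrease, and no other site proposes a count above $N/2$. By lemma 1(a), all proposed increases are then accepted. The second sum in (7) has no negative terms.

*The proposed loss is small.* The sum $\sum_im_i$ consists of $N$ independent draws from the values $Y_\mu$ in $S$. By lemma 2(c) and Hoeffding's inequality, $\sum_id_i\le CN\sqrt k$ except with probability $e^{-cN/k}$.

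*Many decreases are rejected.* At least $L/2$ sites have $n_i\le2\nu k$, and $2\nu k\le L^{1/4}$ when $\eta$ is small. For each such site define
$$G_i=c\sqrt{n_i}\;\mathbf 1\{d_i\ge c\sqrt{n_i},\ U_i>1-c'/\sqrt{n_i}\},$$
with $c\le 1$ as in (6). By lemma 1(b), for a small constant $c'$ the indicated event forces a rejection. So the second sum in (7) is at least $\sum_iG_i$. By (6), the mean of $\sum_iG_i$ is at least a constant times $L$.

Given $Y$, this sum is a function of independent variables: the strings in $S$, the $N$ indices drawn from $S$, and the $U_i$. Each string in $S$ has at most $2k$ zeros. Changing a string or an index therefore affects at most $4k$ of the $G_i$, and each $G_i$ lies in $[0,L^{1/8}]$. The sum of the squared differences in McDiarmid's inequality is at most
$$(32Nk^2+L)L^{1/4}\le CL^{7/4}.$$
Hence $\sum_iG_i\ge cL$, except with probability $\exp(-cL^{1/4})$.

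Putting these facts into (7) gives $N(k'-k)\ge cL-CN\sqrt{K/c_2}$. This is positive when $\eta$ is small, because $K\le\eta(L/N)^2$.

### B.2 The case $N>L$

Put $K=\min\{\nu^{2/3},c_2L/4\}$, which is of order $B$. Call a site *heavy* if $n_i\ge\nu K/2$. Suppose that all $q_i\le1/2$ and $k\ge K/4$. Except with probability $CLe^{-cK}$, the generation is typical and has the following properties.

1. Every site with $q_i\ge1/4$ has $0<d_i\le n_i/10$, and no other site proposes a count above $N/2$. This follows from (2), as $n_i/k\ge\nu/2$ at the former sites. In particular, all $q_i$ remain at most $1/2$.
2. If $k>K/c_2$, then $k'\ge K$. This is lemma 5.
3. If $k\le K/c_2$, no heavy site with $q_i\le0.45$ moves. Indeed, by (2) it proposes $d_i\ge cn_i/\sqrt k$, except with probability $2e^{-c\nu}$. By lemma 1(b), this is accepted with probability at most
$$e^{-cn_i/k^{3/2}}\le e^{-c\nu/\sqrt K}\le e^{-cK}.$$

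Initially $k=L/2>K/c_2$. Consider any generation at which $k$ has just fallen to $K/c_2$ or below. By property 2 we have $k\ge K$. The sites which are not heavy contribute at most $K/2$ to $k$, so the heavy sites satisfy
$$\sum_{i\text{ heavy}}\min\{q_i,0.4\}\ge0.4K .$$
By properties 1 and 3, these sites stay heavy and no term of the sum decreases for as long as $k\le K/c_2$.

Thus $k\ge K/4$ throughout. The optimum is sampled within $t$ generations with probability at most $CtLe^{-cK}+tNe^{-K/4}$, which is at most $CtNe^{-cB}$. □

## C Proofs of theorem 2 and proposition 1

Write $\ell=\log L$ and $M=A\omega\ell^2$, where $A$ is a large constant depending on $D$. Since $\omega\ge\max\{\nu,1/\nu\}$ and $\omega\le D\sqrt\ell$, we have
$$M/\nu\ge A\ell^2,\qquad M\nu\ge A\ell^2,\qquad M\ge AD^{-4}\nu^{-5},\qquad M\le AD\ell^{5/2}.\tag{8}$$
Only polynomially many generations are considered. By lemma 2, with probability $1-o(1)$ none of the admissible ones is atypical. In the martingale arguments we discard a run as soon as an atypical generation occurs.

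### C.1 The sites move together

We show that with probability $1-o(1)$, all counts are at most $M/2$ after at most $C\sqrt L$ generations.

Let $\psi_i=\log(q_i/(1-q_i))$. Let $\Gamma$ be the sum of the values of $s$ over the generations so far, and put $\kappa=Le^{-\Gamma}$. Follow the process for as long as $\kappa>\kappa_*=M/(3\nu)$ and
$$|\psi_i+\Gamma|\le1/10\quad\text{for all }i.\tag{9}$$
Under (9), every $q_i$ is at most $0.53$, and both $k/\kappa$ and $n_i/(\nu\kappa)$ lie in $[0.4,1.2]$. So the model is admissible and $s\ge c/\sqrt\kappa$. Hence $\sqrt\kappa$ falls by at least a constant in each generation. This phase therefore lasts at most $C\sqrt L$ generations, and $\sum1/\kappa\le C/\sqrt{\kappa_*}$ over the phase. By (8), for each site the sums over the phase satisfy
$$\sum\Big(\frac1k+\frac1n\Big)\le\frac C{\sqrt A\,\ell},\qquad\sum\frac n{k^2}\le\frac{C\nu}{\sqrt A\,\ell}=o(1).\tag{10}$$

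Since $n\ge cA\ell^2$, (2) shows that with probability $1-o(1)$ every proposal in the phase has $|d|\le n/10$. For a fixed site, let $X=\psi'-\psi+s$ when this inequality holds, and $X=0$ otherwise. When it holds, Taylor expansion gives
$$X=s-\frac d{n(1-q)}+O\Big(\frac{d^2}{n^2}+\frac{|d|}n\mathbf 1\{\text{rejected}\}\Big).$$
The first two terms cancel in expectation up to $O(1/k)$, by lemma 2(a). Using (2), (4) and (5), we obtain
$$|\mathbb EX|\le C\Big(\frac1k+\frac1n+\frac n{k^2}\Big),\qquad|X|\le C\Big(\frac1{\sqrt k}+\frac W{\sqrt n}\Big).$$

Take $\lambda=100\ell$. Both $k$ and $n$ are at least $cA\ell^2$, so $\lambda|X|\le(1+W)/2$ when $A$ is large. From $e^x\le1+x+x^2e^{|x|}$ and (4),
$$\log\mathbb Ee^{\pm\lambda X}\le\lambda|\mathbb EX|+C\lambda^2(1/k+1/n).$$
By (10), the right sides sum to at most $\ell$ when $A$ and $L$ are large. By the maximal inequality for non-negative supermartingales, the partial sums of $X$ leave $[-1/10,1/10]$ with probability at most $2e^{\ell-\lambda/10}=2L^{-9}$.

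Initially $\psi_i+\Gamma=0$. A union bound over the sites shows that (9) holds up to and including the first generation with $\kappa\le\kappa_*$, with probability $1-o(1)$. At that point $n_i\le1.2\nu\kappa_*\le M/2$ for all $i$.

### C.2 The final phase

Put $K=M^{2/5}$ and $\theta=C_1K^{-3/2}$, and let $\Phi=\sum_ie^{\theta n_i}/\theta$. Let $\tau$ be the number of further generations until one of four things happens: the optimum is sampled, $k<k_0$, a count exceeds $M$, or a generation is atypical. In the last case set $\Phi=0$.

Before time $\tau$ we have $k\le M/\nu$. For large $A$, the third inequality in (8) gives both $\theta\le c_1\sqrt{\nu/M}$ and $K\ge C'\nu^{-2}$, where $C'$ is as large a constant as we wish. So lemma 3 applies at every site. It bounds the expected change of $\Phi$ by $CL$ in every generation. When $k\ge K$, it gives the stronger bound
$$CL-c\sum_i\frac{n_i}{\sqrt k}=CL-cN\sqrt k\le-L .$$
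Setting $\Phi=0$ after an atypical generation preserves these bounds, because $\Phi\ge L$.

A generation with $k<K$ samples the optimum with probability at least $\prod_i(1-q_i)\ge e^{-2K}$. The expected number of such generations before $\tau$ is therefore at most $e^{2K}$. Initially $\Phi\le Le^{\theta M}/\theta$, and $\theta M=C_1K$. Summing the expected changes of $\Phi$ gives
$$\mathbb E\tau\le e^{C_1K}/\theta+Ce^{2K}\le e^{C_3K}$$
for an absolute constant $C_3$. Hence $\tau\le t:=e^{(C_3+1)K}$ with probability $1-o(1)$.

By (8), $\log t\le(C_3+1)(AD)^{2/5}\ell$. By lemma 4 and (8), the phase ends with a count above $M$ within this time with probability at most
$$L(1+Ct)\exp(-c_1\sqrt A\,\ell/2).$$
This is $o(1)$ for large $A$, since $\sqrt A$ grows faster than $A^{2/5}$. If the phase ends with $k<k_0$ and all counts at most $M$, the next generation misses the optimum with probability at most $\exp(-Ne^{-2k_0})$. The optimum is thus sampled within $C\sqrt L+t+1$ generations with probability $1-o(1)$, which proves theorem 2. □

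### C.3 Simple UMDA

Lemma 2 and inequality (3) concern only the proposals. They apply to simple UMDA once the sites with $n_i=0$ are deleted.

Take $\lambda=c_1/\sqrt L$. By (3), $e^{\lambda n_i}$ is a supermartingale while the generations are admissible and typical. Some $q_i$ therefore exceeds $3/4$ during this time with probability at most $Le^{-\lambda N/4}$, which is $o(1)$ for $N\ge C\sqrt L\log L$.

By lemma 2(c) and concavity, $\mathbb E\sqrt{k'}\le\sqrt k-c$ during the same time. Its expected length is thus $O(\sqrt L)$. With probability $1-o(1)$ it ends within $\frac12\sqrt L\log L$ generations, with $k<k_0$ and all $q_i\le3/4$. The next generation then samples the optimum with probability $1-o(1)$. □
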